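# Noisy linear regression with diagonal linear networks: The dimension-free law of implicit $\ell^1$-regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a diagonal linear network of depth $D\ge2$ finds an interpolator that approaches the minimum $\ell^1$-norm solution as the scale of initialization $\alpha$ tends to zero. For a fixed data set, Matt and Stöger proved that the approximation error has exact order $\alpha^{1-\varrho}$ for $D=2$, where $\varrho$ is a null space constant, and order $\alpha$ for all $D\ge3$. We show that noisy high-dimensional data obey a different law. For a Gaussian design with $N$ samples, proportionally many features and any positive noise level, we determine the error per coordinate, including its leading constant. Its order is $(\log\frac1\alpha)^{-2/3}$ for $D=2$, $\alpha^{2/9}$ for $D=3$, $(\alpha\log\frac1\alpha)^{1/3}$ for $D=4$, and $\alpha^{(D-2)/(2D-2)}$ for $D\ge5$. Thus depth two needs an exponentially small initialization, every further layer improves the rate, and the mechanism changes at depth four. The law holds whenever the predicted error tends to zero more slowly than $\log^4N/N$. We also compute the first-order effect of the initialization on the estimation error. The proofs rest on a Gaussian comparison for two interpolators of the same data that loses only a polynomial factor.

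## 1 Introduction

A model with more parameters than data points can fit its training set in many ways, and the training algorithm decides which fit is found. Diagonal linear networks are the best understood example of this implicit regularization. Given $A\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$ with $N<d$, one runs gradient flow on
$$
\big\|y-A(u^{\odot D}-v^{\odot D})\big\|_2^2,\qquad u(0)=v(0)=\alpha^{1/D}\mathbf 1 .
$$
Powers are taken entrywise, $D\ge2$ is the depth, and $\alpha\in(0,1)$ is the scale of initialization. The outcome of training solves a convex problem.

**Proposition 1.1** ([WGL+20, CMR23]). *If $Ax=y$ is solvable, then $u^{\odot D}-v^{\odot D}$ converges to*
$$
x^\infty(\alpha)=\operatorname*{arg\,min}_{Ax=y}F(x),\qquad F(x)=\sum_{i=1}^d\int_0^{x_i}f(t)\,dt. \tag{1}
$$
*For $D=2$ one has $f(t)=\operatorname{arsinh}(t/2\alpha)/\log(1/\alpha)$. For $D\ge3$ one has $f(t)=h_D^{-1}(t/\alpha)$, where $h_D(z)=(1-z)^{-D/(D-2)}-(1+z)^{-D/(D-2)}$ on $(-1,1)$.*

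As $\alpha\to0$, the point $x^\infty(\alpha)$ tends to $g^*=\operatorname{arg\,min}_{Ax=y}\|x\|_1$, provided this minimizer is unique. Matt and Stöger [MS25] found the rate for fixed $A$ and $y$. It is $\alpha^{1-\varrho}$ at depth two and $\alpha$ at every larger depth, where
$$
\varrho=\sup_{0\ne z\in\ker A}\frac{-\sum_{i\in\mathcal S}\operatorname{sign}(g^*_i)z_i}{\|z_{\mathcal S^c}\|_1},\qquad \mathcal S=\operatorname{supp}g^* .
$$

Their experiments with noisy labels show more than these rates explain. The constant $\varrho$ is close to one, and depth two barely converges. The linear rate appears only at very small $\alpha$, and the error keeps improving with depth beyond $D=3$. The constants in their theorems depend on the instance, so a basic question remains: on a large noisy problem, how small must $\alpha$ be to reach a given accuracy, and what does each layer contribute?

**Our contribution.** We answer this question for Gaussian designs with $d$ proportional to $N$, by computing $N^{-1/2}\|x^\infty(\alpha)-g^*\|_2$ up to a factor $1+o(1)$. The orders of magnitude are as follows.

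| Depth | Fixed data [MS25] | Noisy data in high dimension | Scale that gives error $e$ |
|---|---|---|---|
| $2$ | $\alpha^{1-\varrho}$ | $(\log\frac1\alpha)^{-2/3}$ | $\log\frac1\alpha\asymp (1/e)^{3/2}$ |
| $3$ | $\alpha$ | $\alpha^{2/9}$ | $\alpha\asymp e^{9/2}$ |
| $4$ | $\alpha$ | $(\alpha\log\frac1\alpha)^{1/3}$ | $\alpha\asymp e^3/\log\frac1e$ |
| $\ge5$ | $\alpha$ | $\alpha^{(D-2)/(2D-2)}$ | $\alpha\asymp e^{2+2/(D-2)}$ |

No order of limits is imposed. The scale $\alpha$ may depend on $N$, down to errors of size $1/N$ up to logarithms. At depth two this allows $\log(1/\alpha)$ almost as large as $N^{3/2}$. We also prove that $1-\varrho=O(\log^2N/N)$, and we find how fast the estimation error of the network approaches that of $g^*$.

Errors of size $1/N$ lie far below the usual fluctuations, of size $N^{-1/2}$, in high-dimensional regression. To reach them, we bound the joint density of the two solutions by a polynomial multiple of a product Gaussian density (Proposition 4.2).

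**Outline of this paper.** Section 2 states the results and Section 3 discusses related work. Section 4 contains the proofs, and Section 5 lists what remains open. Three technical lemmas are proved in the appendix.

**Notation.** We write $[d]=\{1,\dots,d\}$, $t_\pm=\max(\pm t,0)$ and $\|\cdot\|=\|\cdot\|_2$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change from line to line and do not depend on $N$ or $\alpha$.

## 2 Main results

### 2.1 Our setting

**Assumption 2.1.** The depth $D\ge2$ is fixed and $N\to\infty$.

- (a) $N/d\to\delta\in(0,1)$, and $A$ has independent $\mathcal N(0,1/N)$ entries.
- (b) $y=Ax^0+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_N)$ is independent of $A$ and $\sigma>0$ is fixed.
- (c) The signal $x^0$ is deterministic with uniformly bounded entries. Their empirical distribution converges weakly to the law of a random variable $X$.

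The signal may be sparse, but need not be. Almost surely $g^*$ is unique.

Our constants are expressed through the known state equations of $\ell^1$-minimization [BM12, LW21]. Let $Z\sim\mathcal N(0,1)$ be independent of $X$, let $U=X+\tau Z$, and let $\eta(u)=\operatorname{sign}(u)(|u|-\theta)_+$. The equations are
$$
\mathbb P(|U|>\theta)=\delta,\qquad \tau^2=\sigma^2+\delta^{-1}\mathbb E(\eta(U)-X)^2. \tag{2}
$$

**Lemma 2.2.** *The system (2) has exactly one solution $(\tau,\theta)\in(0,\infty)^2$.*

**Definition 2.3.** Put $\gamma=(D-2)/D$ and
$$
\varepsilon=\frac1{\log(1/\alpha)},\quad w(t)=-\log t\quad(D=2),\qquad\qquad \varepsilon=\alpha^\gamma,\quad w(t)=t^{-\gamma}\quad(D\ge3).
$$
Let $\mathbb E_+$, $\operatorname{Var}_+$ and $\operatorname{Cov}_+$ refer to conditioning on $|U|>\theta$. Let $\beta$ be $\delta^{-1}$ times the density of $|U|$ at $\theta$. With $W=w(|U|-\theta)$ and $H=\operatorname{sign}(U)(\eta(U)-X)$, set
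$$
\chi=\frac{\operatorname{Cov}_+(W,H)}{\tau^2-\operatorname{Var}_+H},\qquad V=\operatorname{Var}_+W+\chi\operatorname{Cov}_+(W,H).
$$
Finally, put $K(z)=\mathbb E(Z-|z|)_+$ and $\kappa=\int_{\mathbb R}|z|K(z)\,dz=\frac13\sqrt{2/\pi}$.

By (2), $\mathbb E_+H^2\le\tau^2-\sigma^2$, so $\chi$ is well defined. The constant $V$ is positive, and it is finite exactly when $D\le3$.

Each of the next two theorems specifies a function $e_D(\alpha)$. We call a deterministic sequence $\alpha=\alpha_N$ *admissible* if
$$
\alpha\to0\qquad\text{and}\qquad Ne_D(\alpha)/\log^4N\to\infty .
$$
Some lower bound on $\alpha$ is necessary, because the faster rates of [MS25] apply when $\alpha\to0$ with $N$ fixed.

### 2.2 Shallow case ($D=2$)

**Theorem 2.4.** *Let Assumption 2.1 hold with $D=2$, and put*
$$
e_2(\alpha)=\Big(\frac{\theta^2V}{\kappa\beta}\Big)^{1/3}\Big(\log\frac1\alpha\Big)^{-2/3}.
$$
*For every admissible sequence, in probability,*
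$$
\frac{\|x^\infty(\alpha)-g^*\|_2}{\sqrt N\,e_D(\alpha)}\to1,\qquad \frac{\|x^\infty(\alpha)-g^*\|_1}{N\,e_D(\alpha)}\to\sqrt{\frac2\pi}. \tag{3}
$$

Here admissibility means $1\ll\log(1/\alpha)\ll N^{3/2}/\log^6N$. Throughout this range the error decays only logarithmically in $\alpha$. The next result confirms the numerical observation of [MS25] that noise pushes $\varrho$ towards one.

**Proposition 2.5.** *Under Assumption 2.1, $1-\varrho\le C\log^2N/N$ with probability tending to one.*

In particular, $\alpha^{1-\varrho}\to1$ whenever $\log(1/\alpha)\ll N/\log^2N$.

### 2.3 Deep case ($D\ge3$)

For $v\in\mathbb R$, let $r_D(v)$ be the unique $r>0$ with $(r+v_-)(r+v_+)^\gamma=1$. This function decays like $v^{-\gamma}$ at $+\infty$ and like $|v|^{-1/\gamma}$ at $-\infty$. It is therefore square integrable exactly when $D\ge5$. In that case let $\lambda_D>0$ solve
$$
\kappa\lambda^3+2\lambda\int_{\mathbb R}K(v/\lambda)\,r_D(v)\,dv=\int_{\mathbb R}r_D(v)^2\,dv. \tag{4}
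$$
The left side increases continuously from $0$ to $\infty$, so $\lambda_D$ is unique.

**Theorem 2.6.** *Let Assumption 2.1 hold with $D\ge3$, and put*
$$
e_D(\alpha)=\begin{cases}\big(\theta^2V/(\kappa\beta)\big)^{1/3}\,\alpha^{2/9},&D=3,\\[3pt] \big(\theta^2\sqrt{\pi/2}\big)^{1/3}\,\big(\alpha\log\frac1\alpha\big)^{1/3},&D=4,\\[3pt] \lambda_D\,\theta^{D/(2D-2)}\,\alpha^{(D-2)/(2D-2)},&D\ge5.\end{cases}
$$
*Then (3) holds for every admissible sequence.*

The exponents $\frac29,\frac13,\frac38,\frac25,\dots$ increase strictly to $\frac12$. For $D\le3$ the error is driven by coordinates of typical size. For $D\ge5$ it is driven by the smallest nonzero coordinates, and the data enter the constant only through $\theta$. At $D=4$ all intermediate scales contribute equally, which produces the logarithm.

### 2.4 Estimation error

The estimation errors of the two solutions approach each other faster than the solutions do.

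**Theorem 2.7.** *Let Assumption 2.1 hold and let $\alpha$ be admissible. If $D\ge5$, assume also that $e_D(\alpha)\ge N^{-1/2}$. Then, in probability,*
$$
\frac{\|x^\infty(\alpha)-x^0\|_2^2-\|g^*-x^0\|_2^2}{N\varepsilon}\to2\tau^2\theta\chi .
$$

If $\chi\neq0$, the gap has order $1/\log(1/\alpha)$ at depth two and order $\alpha^{1-2/D}$ at larger depth. This agrees with Experiment 3 of [MS25], in which only the deeper networks match $\ell^1$-minimization at practical scales. The sign of $\chi$ decides which estimator is better. For instance, if $X=0$, then $W$ is a decreasing function of $H$, so $\chi<0$ and the network is better.

## 3 Related work

Woodworth et al. [WGL+20] derived the potentials in (1). By comparing them with the $\ell^1$-norm, they already contrasted exponentially small initialization at depth two with polynomially small initialization at larger depth. Chou, Maly and Rauhut [CMR23] bounded the gap $\|x^\infty\|_1-\|g^*\|_1$. The distance between the minimizers was bounded for fixed instances by Wind, Antun and Hansen [WAH23], and sharply by Matt and Stöger [MS25]. Related results on regularized linear programs concern a fixed program [CS94] or a random cost vector [FKPS25].

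The limiting risk of a single interpolator is known for the $\ell^1$-norm [LW21], for separable convex potentials [VH25] and for $\ell^r$-norms [KRDM26]. These limits do not determine the distance between two interpolators. Joint laws of two regularized estimators have been obtained by a conditional Gordon inequality [CM24] and in the analysis of bagging [KPD+24]. Here we need the relative asymptotics of a distance that vanishes, possibly almost as fast as $1/N$.

The Kac–Rice formula was applied to empirical risk minimization in [MBB20] and [AMS25]. The idea of writing the optimality conditions as the zero set of a Gaussian field in more variables is used by Asgari, Montanari and Saeed [AMS25]. Those papers work at exponential precision. We treat two problems at once and keep polynomial precision.

Finally, the cube root in our formulas recalls the scaling exponent $3$ that Aldous and Percus [AP03] predicted for near-optimal matchings and tours. See [CR24] for rigorous results on the stability of random optimization problems.

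## 4 Proofs

### 4.1 Proof ideas

Both solutions behave like scalar denoisers applied to Gaussian observations. For $g^*$ the denoiser is soft thresholding. For the network it is a smoothed version, which differs from soft thresholding by a function $r$ of the signed distance $v$ to the threshold.

If the solutions are at distance $\Delta\sqrt N$, then the two observations differ by noise of size $\Delta$. Soft thresholding passes this noise on exactly $N$ coordinates. To first order it therefore reproduces the distance $\Delta\sqrt N$, whatever $\Delta$ is, and the distance is decided at the next order. About $N\Delta$ coordinates lie within $\Delta$ of the threshold, and they lose a squared distance of order $N\Delta^3$. This loss must be supplied by $r$, which suggests
$$
N\Delta^3\asymp\sum_i r(v_i)^2 .
$$
Above the threshold $r(v)\approx\theta\varepsilon w(v)$, and $w^2$ is integrable at zero exactly when $D\le3$. This explains the transition at depth four.

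Sections 4.3 and 4.4 make the Gaussian description rigorous at all scales above $\log^4N/N$. The rest of the proof is deterministic and ends in the balance equation (24).

### 4.2 Some preliminaries

Fix an admissible sequence and write $L=\log N$ and $\mathfrak e=e_D(\alpha)$. We always take $N$ large. Admissibility implies $\varepsilon\ge N^{-2}$.

For $t>0$ and $0\le z<1$ one has $\log t\le\operatorname{arsinh}(t/2)\le\log(1+t)$ and $(1-z)^{-1/\gamma}-1\le h_D(z)\le(1-z)^{-1/\gamma}$; compare [WAH23, Proposition 3.3]. Hence, for every depth,
$$
\varepsilon w(t+\alpha)\le1-f(t)\le\varepsilon w(t),\qquad t>0. \tag{5}
$$
This gives $|f(t)|\le1+|t|$ and
$$
F(z)\ge\tfrac12\|z\|_1-d,\qquad \big|F(z)-\|z\|_1\big|\le C\varepsilon(d+\|z\|^2). \tag{6}
$$
Moreover, $f'(t)\ge c\varepsilon(|t|+\alpha)^{-1-\gamma}$. For $D=2$ this is immediate. For $D\ge3$ it follows from (5) and $h_D'(z)\le\frac2\gamma(1-z)^{-1-1/\gamma}$. In particular, $f'\ge N^{-5}$ on $[-N,N]$.

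To give the two solutions a joint density, we perturb the labels of the network slightly. Let $\zeta\sim\mathcal N(0,I_N)$ be independent of the data, and let $\iota=N^{-20}$. Let $x$ minimize $F$ subject to $Ax=y+\iota\zeta/\sqrt N$, and write $g=g^*$.

Put $n=d+2$ and $m=n-N$. The matrix $G=[\sqrt NA,\ \xi/\sigma,\ \zeta]\in\mathbb R^{N\times n}$ is standard Gaussian, and its kernel contains
$$
h=(x-x^0,\,-\sigma\sqrt N,\,-\iota),\qquad h'=(g-x^0,\,-\sigma\sqrt N,\,0). \tag{7}
$$
By optimality, the row space of $G$ contains vectors $p,q$ with $p_i=f(x_i)$ and $q_i\in\partial|\cdot|(g_i)$ for $i\le d$.

**Lemma 4.1.** *Almost surely, any $N$ columns of $A$ are linearly independent, $g$ and $q$ are unique, $g$ has exactly $N$ nonzero entries, and $|q_i|<1$ at the other indices $i\le d$. With probability tending to one, in addition,*
$$
\|h\|,\|h'\|,\|p\|,\|q\|\le C\sqrt N,\qquad\|x-x^\infty(\alpha)\|\le N^{-5},\qquad\operatorname{dist}(p,\mathbb Rq)\ge N^{-7}.
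$$

Let $\mathcal G$ be the event on which all this holds. It suffices to prove the theorems with $x$ in place of $x^\infty(\alpha)$.

### 4.3 A Gaussian comparison for two interpolators

For parameters $\omega=(\hat\tau,\hat\theta,\Delta,\Delta',a,b)$, the first four of them positive, define
$$
E^0=\frac h{\hat\tau},\qquad R^0=\frac{\hat\theta p}{\hat\tau},\qquad E=\frac{h'-h}\Delta-ah,\qquad R=\frac{\hat\theta(q-p)}{\Delta'}-bp. \tag{8}
$$
Apply Gram–Schmidt to $(h,h')$ in the kernel of $G$ and to $(p,q)$ in its row space. This gives an $\omega$ for which the four vectors are orthogonal with squared norms $N,m,N,m$.

On $\mathcal G$, both pairs have Gram determinant at least $N^{-C}$, by (7) and Lemma 4.1. Thus the positive parameters lie in $[N^{-C},N^C]$, and $|a|,|b|\le N^C$ and $\hat\tau\in[\sigma,C]$. Round all parameters up to a sufficiently fine grid of polynomially small mesh. We obtain a random element $\hat\omega$ of a deterministic set $\Omega$ with $|\Omega|\le N^C$, for which
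$$
\text{the Gram matrix of }(E^0,R^0,E,R)\text{ is entrywise within }1\text{ of }\operatorname{diag}(N,m,N,m). \tag{9}
$$

Put $Z_i=E^0_i+R^0_i$ and $Z'_i=E_i+R_i$ for $i\le n$. For $i\le d$, these definitions read
$$
x_i+\hat\theta f(x_i)=x^0_i+\hat\tau Z_i,\qquad \frac{g_i}\Delta+\frac{\hat\theta q_i}{\Delta'}=\frac{x_i}\Delta+\frac{\hat\theta p_i}{\Delta'}+ah_i+bp_i+Z'_i. \tag{10}
$$
For fixed $\omega$, the first equation determines $(x_i,p_i)$ from $Z_i$. The second then determines $(g_i,q_i)$ from $Z_i'$. The last two entries of $p$ and $q$ are determined by orthogonality to $h$ and $h'$. All the vectors above are therefore functions of $(Z_i,Z'_i)_{i\le d}$.

Let $\dot x_i=1/(1+\hat\theta f'(x_i))$. Let $\Pi_\omega$ be the probability that independent Bernoulli variables with means $\dot x_1,\dots,\dot x_d$ sum to $N$.

**Proposition 4.2.** *For each $\omega\in\Omega$, the law of $(Z_i,Z'_i)_{i\le d}$, restricted to $\mathcal G\cap\{\hat\omega=\omega\}$, has a density bounded by*
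$$
N^C\,\Pi_\omega\,(2\pi)^{-d}\exp\Big(-\frac12\sum_{i=1}^n(Z_i^2+Z_i'^2)\Big). \tag{11}
$$

*Proof.* We use the Kac–Rice formula [AW09, Theorem 6.2]. It concerns a Gaussian field $\mathcal F:\mathcal U\to\mathbb R^k$ on an open set $\mathcal U\subset\mathbb R^k$, with $C^1$ paths, a nondegenerate law at each point, and almost surely no zero at which $\mathcal F'$ is singular. The expected number of zeros in a Borel subset of $\mathcal U$ is then the integral over that set of $\mathbb E[|\det\mathcal F'|\mid\mathcal F=0]$ times the density of $\mathcal F$ at $0$.

*The field.* Put $\tau_*=\hat\tau/\hat\theta$ and $\Delta_*=\Delta'/\hat\theta$. Parametrize the graphs of $f$ and $\partial|\cdot|$ by
$$
\mathsf s_{i1}=x_i/\hat\tau+p_i/\tau_*,\qquad \mathsf s_{i2}=g_i/\Delta+q_i/\Delta_*,\qquad i\le d.
$$
By (10), the map $\mathsf s\mapsto(Z_i,Z'_i)_{i\le d}$ is a translation followed by a shear, so it preserves Lebesgue measure.

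Regard the $n\times2$ matrices $\mathsf H=[h,h']$ and $\mathsf P=[p,q]$ as functions of $\mathsf s$, with $\mathsf H^\top\mathsf P=0$. Let $\mathsf P_0$ consist of the first $d$ rows of $\mathsf P$, and let $G_0=\sqrt NA$. Let $\mathsf C$ consist of the last two rows of $\mathsf H$, so that $|\det\mathsf C|=\sigma\iota\sqrt N$. Define
$$
\mathcal F(\mathsf s,\Lambda)=\big(G\mathsf H,\ G_0^\top\Lambda-\mathsf P_0\big)
$$
on the open set where $\Lambda\in\mathbb R^{N\times2}$ has rank two and $|\mathsf s_{i2}|\ne1/\Delta_*$ for all $i$. A zero of $\mathcal F$ solves the optimality conditions of both problems. On $\mathcal G$, the actual solutions give a zero in this set.

*The density at zero.* Put $Q=\Lambda^\top\Lambda$, and rotate $\mathbb R^N$ so that the columns of $\Lambda Q^{-1/2}$ are the first two basis vectors. The condition $\mathcal F=0$ says that the first two rows of $G$ equal $Q^{-1/2}\mathsf P^\top$ and that the other rows are orthogonal to $\mathsf H$.

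Consider in turn the first two rows of $G_0$, the remaining $2\times2$ block of these rows of $G$, and the other $N-2$ rows. These three parts are independent. Hence $\mathcal F$ is nondegenerate, and its density at zero is
$$
(2\pi)^{-d-N}(\det Q)^{-d/2}\,|\det\mathsf C|^{-2}\det(\mathsf H^\top\mathsf H)^{1-N/2}\,e^{-\operatorname{tr}(Q^{-1}\mathsf P^\top\mathsf P)/2}.
$$

*The determinant.* The Jacobian has one diagonal block for each problem. Write $G_S$ for the columns of $G$ indexed by $S$. By a Schur complement and the Cauchy–Binet formula, the first block has absolute determinant
$$
\hat\tau^N\tau_*^{d-N}\sum_{S\subset[d],\,|S|=N}\det(G_S)^2\prod_{i\in S}\dot x_i\prod_{i\in[d]\setminus S}(1-\dot x_i).
$$
The second has the same form, with $\Delta,\Delta_*,\mathbf 1_{\{g_i\ne0\}}$ in place of $\hat\tau,\tau_*,\dot x_i$. By Lemma 4.1, almost surely neither vanishes at a zero.

Given $\mathcal F=0$, the last $N-2$ rows of $G$ are independent centered Gaussian vectors with covariance at most $I$. Expand $\det(G_S)^2$ by successive distances of rows to the span of the earlier rows. The first two rows contribute at most $\det(Q^{-1}\mathsf P^\top\mathsf P)$. The distance of a later row to a subspace of codimension $j$ has fourth moment at most $j(j+2)$. Multiplying over $j=1,\dots,N-2$ gives
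$$
\mathbb E[\det(G_S)^4\mid\mathcal F=0]\le\tfrac12N!\,(N-2)!\,\det(Q^{-1}\mathsf P^\top\mathsf P)^2 .
$$
By Cauchy–Schwarz, $\mathbb E[|\det\mathcal F'|\mid\mathcal F=0]$ is at most this bound times $\Pi_\omega(\hat\tau\Delta)^N(\tau_*\Delta_*)^{m-2}$.

*Integration over $\Lambda$.* Let $\Gamma_2(t)=\pi2^{2-2t}\Gamma(2t-1)$ be the bivariate gamma function. The Wishart change of variables and the inverse Wishart integral give
$$
\int(\det Q)^{-d/2-2}e^{-\operatorname{tr}(Q^{-1}\mathsf P^\top\mathsf P)/2}\,d\Lambda=\frac{\pi^N2^{m+2}\,\Gamma_2(\frac{m+2}2)}{\Gamma_2(\frac N2)\det(\mathsf P^\top\mathsf P)^{1+m/2}}=\frac{(2\pi)^Nm!}{(N-2)!\,\det(\mathsf P^\top\mathsf P)^{1+m/2}}.
$$
So the density we seek is at most
$$
\frac{N!\,m!\,\Pi_\omega}{2(2\pi)^d|\det\mathsf C|^2}\cdot\frac{(\hat\tau\Delta)^N}{\det(\mathsf H^\top\mathsf H)^{N/2-1}}\cdot\frac{(\tau_*\Delta_*)^{m-2}}{\det(\mathsf P^\top\mathsf P)^{m/2-1}},
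$$
and it vanishes unless (9) holds. Under (9),
$$
\det(\mathsf H^\top\mathsf H)=(N\hat\tau\Delta)^2(1+O(1/N)),\qquad\det(\mathsf P^\top\mathsf P)=(m\tau_*\Delta_*)^2(1+O(1/N)).
$$
Stirling's formula now bounds the density by $N^C\Pi_\omega(2\pi)^{-d}e^{-n}$. Finally, (9) gives $\sum_{i\le n}(Z_i^2+Z_i'^2)\le2n+8$. ∎

### 4.4 Consequences of the comparison

We first solve (10) explicitly. For $v\ge-\hat\theta$, let $\mathsf x(v)\ge0$ solve $\mathsf x+\hat\theta f(\mathsf x)=\hat\theta+v$, and put $\mathsf k(v)=\hat\theta(1-f(\mathsf x(v)))$. Then $v=\mathsf x-\mathsf k$, and we define
$$
r(v)=\min(\mathsf x(v),\mathsf k(v))=\mathsf x(v)-v_+=\mathsf k(v)-v_- .
$$

From now on, sums and index sets range over $i\le d$ unless stated otherwise. Let $s_i$ be the sign of $x_i^0+\hat\tau Z_i$, let $v_i=|x^0_i+\hat\tau Z_i|-\hat\theta$, and let $k_i=\mathsf k(v_i)$. Then
$$
|x_i|=\mathsf x(v_i),\qquad |p_i|=1-k_i/\hat\theta,\qquad \dot x_i=\mathbf 1_{\{v_i>0\}}+r'(v_i).
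$$
Let $\nu$ be the average over $i$ of the law that $v_i$ would have if $Z_i$ were standard normal. Put
$$
\mu_i=s_i(ah_i+bp_i),\qquad t_i=\frac{|x_i|}\Delta-\frac{k_i}{\Delta'}+\mu_i,\qquad Y_i=s_iZ'_i,\qquad B=\frac{2\hat\theta}{\Delta'} .
$$
The second equation in (10) is equivalent to
$$
\frac{s_ig_i}\Delta=(t_i+Y_i)_+-(t_i+Y_i+B)_-,\qquad\frac{\hat\theta(1-s_iq_i)}{\Delta'}=\min\big((t_i+Y_i)_-,B\big). \tag{12}
$$

For fixed $\omega$ and $Z_i$, both $E_i$ and $R_i$ are nondecreasing 1-Lipschitz functions of $Z'_i$, and their sum is $Z'_i$. With respect to a standard normal $Z_i'$, let $\bar E_i$ be the mean of $E_i$, let $\varsigma_i$ be the mean of $|E_i-\bar E_i|$, and let $c_i$ be the covariance of $E_i$ and $R_i$. For $i>d$ put $\bar E_i=E_i$. Finally, let
$$
\psi_i=e^{-|t_i|}+e^{-|t_i+B|},\qquad\Psi=\sum_i\psi_i .
$$

**Lemma 4.3.** *With probability tending to one, $\mathcal G$ occurs and the following hold for $\omega=\hat\omega$. All implied constants and the $o(1)$ are deterministic.*

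- **(P1)** *The empirical law of $(x^0_i,Z_i)_{i\le d}$ is within $o(1)$ of the law of $(X,Z)$ in 2-Wasserstein distance. Also $|Z_i|,|Z'_i|\le L$ for $i>d$.*
- **(P2)** *If $\varphi$ is $r'$, $|r'|$ or the indicator of any interval, then*
$$\textstyle\sum_i\varphi(v_i)=d\int\varphi\,d\nu+O\big(L(d\int|\varphi|\,d\nu)^{1/2}+L^4\big).$$
- **(P3)** $\sum_i\dot x_i=N+O\big(L(\sum_i|r'(v_i)|)^{1/2}+L^4\big)$.
- **(P4)** *For all intervals $I_1,I_2,I_3$, the set $J=\{i:v_i\in I_1,\,t_i\in I_2\}$ contains $|J|\,\mathbb P(Z\in I_3)+O(L\sqrt N)$ indices with $Y_i\in I_3$.*
- **(P5)** *$\|\bar E\|^2=\sum_ic_i+O(L\|\bar E\|+L\sqrt\Psi+L^4)$, and $|c_i|\le C\psi_i$.*
- **(P6)** *Each of $\langle E-\bar E,h\rangle$, $\langle E-\bar E,p\rangle$ and $\|E-\bar E\|_1-\sum_i\varsigma_i$ is $O(L\sqrt N)$.*
- **(P7)** $\sum_i\big(\Phi(t_i)+\Phi(-t_i-B)\big)=N+O(L\sqrt\Psi+L^4)$.
- **(P8)** *If $J=\{i:|t_i|\le1\}$ has at least $L^2$ elements, then $-L^2/|J|<t_i+Y_i<0$ for some $i\in J$.*

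*Proof.* By Proposition 4.2 and a union bound over $\Omega$, we may discard any event that has probability $O(e^{-cL^2})$ for each fixed $\omega$ when the $(Z_i,Z_i')_{i\le d}$ are independent standard normals. By (11), we may also discard the event that $\Pi_\omega\le Ce^{-cL^2}$, and the event that $|Z_i|$ or $|Z'_i|$ exceeds $L$ for some $i>d$.

We use Bernstein's inequality after truncating the Gaussians at $L$. Consider at most $d$ independent summands with total variance $\mathsf v$, each bounded by $C(1+z^2)$ in terms of its own standard normal variable $z$. Their sum is within $L\sqrt{\mathsf v}+L^4$ of its mean, except with probability $O(e^{-cL^2})$. The same holds for bounded summands.

This gives (P2), since $|r'|\le1$ and it suffices to treat intervals whose endpoints are $j/d$-quantiles of $\nu$. It also shows that $\Pi_\omega=O(e^{-cL^2})$ where (P3) fails, because $\dot x_i(1-\dot x_i)\le|r'(v_i)|$. Property (P1) follows from concentration of the second moment and of the bounded-Lipschitz distance to the limit law.

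For the other properties, condition on $(Z_i)_{i\le d}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives (P4), as there are $O(d^4)$ sets $J$. Gaussian concentration for Lipschitz functions gives (P6). The probability that (P8) fails is at most $(1-cL^2/|J|)^{|J|}$.

Now let $E_i^c$ and $R^c_i$ be the centered variables. By (12), one of them is constant on the range $|Y_i|<\min(|t_i|,|t_i+B|)$, and so is $\mathbf 1_{\{g_i\ne0\}}$. Hence this indicator has variance $O(\psi_i)$, and $E_i^cR_i^c$ has $L^2$-norm $O(\psi_i)$. Bernstein's inequality and $|\operatorname{supp}g|=N$ give (P7). Since $R_i$ has mean $-\bar E_i$,
$$
E_iR_i=-\bar E_i^2+\bar E_i(R_i^c-E^c_i)+E^c_iR^c_i\quad(i\le d),\qquad E_iR_i=-\bar E_i^2+\bar E_iZ'_i\quad(i>d).
$$
The terms linear in $\bar E$ sum to $O(L\|\bar E\|)$, by Gaussian concentration and (P1). The products $E_i^cR_i^c$ sum to $\sum_ic_i+O(L\sqrt\Psi+L^4)$. Since $\langle E,R\rangle=O(1)$ by (9), we obtain (P5). ∎

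**The remaining argument is deterministic.** We fix an arbitrary sequence of outcomes with these properties and prove the asserted limits along it. This implies convergence in probability.

### 4.5 The coordinates of the network

**Step 1 (Convergence of $\hat\tau$ and $\hat\theta$).** Take a subsequence with $\hat\tau\to\tau_0\in[\sigma,C]$ and $\hat\theta\to\theta_0\in[0,\infty]$. The maps $(\mathrm{id}+\hat\theta f)^{-1}$ are 1-Lipschitz and vanish at zero. By (5), they converge to soft thresholding at level $\theta_0$. By (9) and (P1),
$$
\|h\|^2=N\hat\tau^2+O(1),\qquad\sum_{i\le d}h_iZ_i=N\hat\tau+O(L\sqrt N).
$$
Pass to the limit using (P1), and apply Gaussian integration by parts to the second identity. We find that $(\tau_0,\theta_0)$ solves (2), which also forces $0<\theta_0<\infty$. By Lemma 2.2, $(\hat\tau,\hat\theta)\to(\tau,\theta)$.

Consequently, the density $\nu(v)$ and its derivative are bounded by $Ce^{-cv^2}$ on $(-\hat\theta,\infty)$. The density converges locally uniformly to a positive limit, and $\frac dN\nu(0)\to\beta$.

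Put $\ell=\varepsilon\log(1/\varepsilon)$ for $D=2$ and $\ell=(\theta\varepsilon)^{1/(1+\gamma)}$ for $D\ge3$. The definitions give
$$
\mathfrak e^2\ll\varepsilon\ll\ell=O(\mathfrak e),\qquad\ell\ll\mathfrak e\ \text{ if }D\le4,\qquad\varepsilon^2\ll\mathfrak e^3\ \text{ if }D\ge4. \tag{13}
$$

**Lemma 4.4.** *The function $r$ increases on $[-\hat\theta,0]$, decreases on $[0,\infty)$, and has the following properties.*

- *(a) $r\le C\ell$ everywhere, and $r(v)\ge0$ if $v\le\frac12$ or $D\ge3$. For $v\le0$, $r(v)\le C\ell(1+|v|/\ell)^{-1-c}$. For $v>0$, $-C\varepsilon\log(1+v)\le r(v)\le C\varepsilon w(v)_+$.*
- *(b) If $v_N/\ell\to\infty$, then $r(v)=\theta\varepsilon\big(w(v)+o(1+|w(v)|)\big)$ uniformly on $[v_N,C]$. Moreover, $r(v)\ge c\varepsilon w(v)$ on $[\mathfrak e,\frac14]$.*
- *(c) If $D\ge3$, then $r(\ell v)/\ell\to r_D(v)$ locally uniformly.*

In particular, $|r(v)|\le C(\ell+\varepsilon|v|)$ and $\mathsf x(v)\ge v_+/2$.

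**Step 2 (Sums over the coordinates).** By (P2) and $N\mathfrak e\gg L^4$, an interval $I$ of length at least $c\mathfrak e$ contains $O(N|I|)$ of the $v_i$. If $I$ also lies in a fixed compact subset of $(-\theta,\infty)$, the number is $(1+o(1))\,d\,\nu(I)$.

Riemann sums then give the following rule. Let $\lambda\to0$ with $\mathfrak e=O(\lambda)$. Let $\varphi_N\to\varphi$ locally uniformly on $\mathbb R\setminus\{0\}$, with $\varphi$ continuous there and $|\varphi_N(z)|\le C(1+|z|)^{-1-c}$. Then
$$
\sum_i\varphi_N(v_i/\lambda)=N\lambda\Big(\beta\int\varphi+o(1)\Big). \tag{14}
$$

To sum $r^j$ for $j=1,2$, fix $c_0\in(0,\frac14]$ and use three ranges.

- On $v_i\le\mathfrak e$, the sum is $O(N\mathfrak e\ell^j)$ by (14) and Lemma 4.4(a).
- On $\mathfrak e<v_i\le c_0$, a partition into geometric intervals shows that the sum is comparable to $N\int_{\mathfrak e}^{c_0}(\varepsilon w)^j$. For $D\le4$ it equals $(1+o(1))\,d\int_{\mathfrak e}^{c_0}(\theta\varepsilon w)^j\,d\nu$, by Lemma 4.4(b).
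- On $v_i>c_0$, property (P1) and Lemma 4.4 give the limit directly.

The second range with $c_0=\frac14$ yields
$$
\sum_{\mathfrak e<v_i\le1/4}r(v_i)^2\ge cN\mathfrak e^3 . \tag{15}
$$
Since $w$ is integrable at zero and $\mathfrak e\ell\ll\varepsilon$, we have $\sum_i|r(v_i)|(|h_i|+|p_i|)=O(N\varepsilon)$. The indices with $v_i\le0$ contribute only $o(N\varepsilon)$ to this sum. Letting $c_0\to0$, we obtain
$$
\sum_ir(v_i)|p_i|=N\theta\varepsilon(\mathbb E_+W+o(1)),\qquad\sum_ir(v_i)s_ih_i=N\theta\varepsilon(\mathbb E_+[WH]+o(1)), \tag{16}
$$
and
$$
\frac1N\sum_ir(v_i)^2=(1+o(1))\cdot\begin{cases}\theta^2\varepsilon^2\,\mathbb E_+W^2,&D\le3,\\ \beta\theta^2\varepsilon^2\log(1/\mathfrak e),&D=4,\\ \beta\ell^3\int r_D^2,&D\ge5.\end{cases} \tag{17}
$$
The last case uses (14) with $\lambda=\ell$ and Lemma 4.4(a), (c). By (P1), we also have
$$
\frac1N\sum_{v_i>0}\big(p_i^2,\ |p_i|s_ih_i,\ h_i^2\big)\to\big(1,\ \mathbb E_+H,\ \mathbb E_+H^2\big).
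$$

Finally, $r(-\hat\theta)=0$ and $\int|r\nu'|=O(\varepsilon+\ell^2)=O(\varepsilon)$. Integration by parts on either side of zero gives $\int r'd\nu=O(\varepsilon)$ and $\int|r'|\,d\nu=O(\ell)$. Hence (P2) and (P3) imply
$$
\#\{i:v_i>0\}=N+O(N\varepsilon+L\sqrt{N\ell}+L^4)=N+o(N\mathfrak e). \tag{18}
$$

### 4.6 The balance equation

**Step 3 ($\Delta$ and $\Delta'$ tend to zero).** Since $E_{d+1}=a\sigma\sqrt N$, we have $a=O(1)$. The first $d$ entries of $q$ lie in the row space of $A$, so $\sum_iq_ix^\infty_i=\|g\|_1$. From $F(x^\infty)\le F(g)$, (6) and Lemma 4.1 we get
$$
\sum_i|x_i|(1-s_iq_i)=o(N). \tag{19}
$$
The set $I_+=\{i:v_i\ge1\}$ has at least $cN$ elements, and $|x_i|\ge\frac12$ on it. For all but $o(N)$ of its elements, both $s_iq_i$ and $s_ip_i$ are $1+o(1)$. Also $\|q-(1+b\Delta'/\hat\theta)p\|=O(\Delta'\sqrt N)$ by (8) and (9). It follows that
$$
\text{if }\Delta'\to0,\text{ then }b\Delta'\to0\text{ and }\|q-p\|=o(\sqrt N). \tag{$*$}
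$$

Suppose that $\Delta\ge c$ along a subsequence. By (12), $t_i>C_1$ and $Y_i\ge0$ imply $|g_i|\ge cC_1$. As $\|g\|_1=O(N)$, property (P4) shows that half of $I_+$ has $t_i\le C_1$ if the constant $C_1$ is large. By (P4) again, there is a set $J\subset I_+$ of size at least $cN$ on which $t_i+Y_i\le-1$.

On $J$ we have $s_ig_i\le0$ and $1-s_iq_i\ge\min(\Delta'/\hat\theta,2)$. Thus (19) forces $\Delta'\to0$. By $(*)$, all but $o(N)$ indices in $J$ have $q_i\ne-s_i$, and so $g_i=0$. For $v_i\le0$ we have $|p_i|\le1-|v_i|/\hat\theta$, so all but $o(N)$ of these indices have $|q_i|<1$ and $g_i=0$. By (18), $g$ then has fewer than $N$ nonzero entries, a contradiction. Hence $\Delta\to0$.

Now $\|g-x\|=o(\sqrt N)$, so $g_i\neq0$ for all but $o(N)$ indices with $v_i>0$. By (18), only $o(N)$ indices with $v_i\le0$ have $g_i\ne0$.

Suppose that $\Delta'\ge c$ along a subsequence, so that $B=O(1)$. By (12), $g_i\ne0$ if $t_i\ge-B$ and $Y_i>B$, and also if $t_i<-B$ and $Y_i<0$. By (P4), this happens for at least $cN$ indices with $v_i\le0$, a contradiction. Hence $\Delta'\to0$.

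**Step 4 (Bounds on $a$ and $b$).** Let $\bar\Delta=\max(\Delta,\Delta',L^4/N)$. We have $t_i=T(v_i)-as_ix_i^0$, where
$$
T(v)=\mathsf x(v)\Big(\frac1\Delta+a\Big)-\mathsf k(v)\Big(\frac1{\Delta'}+\frac b{\hat\theta}\Big)+b .
$$
Since $\mathsf x'\ge0\ge\mathsf k'$ and $\mathsf x'-\mathsf k'=1$, the bound $a=O(1)$ and $(*)$ give $T'\ge1/(2\bar\Delta)$. By (P2), each unit interval contains $O(N\bar\Delta)$ of the $t_i$. Therefore $\Psi=O(N\bar\Delta)$, and (P5) gives $\|\bar E\|^2=O(N\bar\Delta)$. Looking at coordinate $d+1$, we obtain $a=O(\bar\Delta^{1/2})$.

Put $\bar e=\bar E+ah$, so that $\|\bar e\|^2=O(N\bar\Delta)$. For $i\le d$, this is the Gaussian mean of $(g_i-x_i)/\Delta$. Since $T(-\hat\theta)=-B/2$, we have $t_i+B\ge c/\Delta'$. Using $\mathbb E(t+Z)_+=t_++K(t)$ in (12), we get
$$
s_i\bar e_i=K(t_i)-M_i+O(e^{-c/\Delta'}),\qquad M_i=\min\Big(\frac{|x_i|}\Delta,\ \frac{k_i}{\Delta'}-\mu_i\Big). \tag{20}
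$$
It follows that $\sum_iM_i^2=O(N\bar\Delta)$.

Each of the sets $\{i:1\le v_i\le2\}$ and $\{i:3\le v_i\le4\}$ has at least $cN$ elements. Each therefore contains an index with $M_i=O(\bar\Delta^{1/2})$. At these two indices $|x_i|/\Delta\to\infty$, so
$$
k_i\Big(\frac1{\Delta'}+\frac b{\hat\theta}\Big)-b=O(\bar\Delta^{1/2}).
$$
By Lemma 4.4(b), the two values of $k_i$ are $O(\varepsilon)$ and differ by at least $c\varepsilon$. Subtracting the two relations and using $(*)$ bounds $\varepsilon/\Delta'$. Substituting back bounds $b$. We obtain
$$
|a|+|b|+\varepsilon/\Delta'=O(\bar\Delta^{1/2}),\qquad|\mu_i|\le C\bar\Delta^{1/2}(1+|x_i|). \tag{21}
$$

For $\mathfrak e<v_i\le\frac14$ we have $0\le r(v_i)/\bar\Delta\le M_i+|\mu_i|$. Sum the squares and use (15). This gives $\mathfrak e=O(\bar\Delta)$. In particular, $\bar\Delta=\max(\Delta,\Delta')$ and $N\bar\Delta\gg L^4$.

**Step 5 ($\Delta/\Delta'\to1$).** By (P7) and (18),
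$$
\sum_i\big(\Phi(t_i)-\mathbf 1_{\{v_i>0\}}\big)=o(N\bar\Delta).
$$
Write $z_i=v_i/\bar\Delta$, and note that $\int(\Phi(z)-\mathbf 1_{\{z>0\}})\,dz=0$.

If $\Delta\le(1-c)\Delta'$ along a subsequence, then (21) gives, for some $c'>0$,
$$
t_i=\frac{v_i}{\Delta'}+|x_i|\Big(\frac1\Delta-\frac1{\Delta'}\Big)+\mu_i\ge z_i+c'(z_i)_+-o(1).
$$
By (14), the sum above is then at least $c''N\bar\Delta$ for some $c''>0$.

If $\Delta'\le(1-c)\Delta$ along a subsequence, then for $v_i\le\frac12$,
$$
t_i=\frac{v_i}\Delta-k_i\Big(\frac1{\Delta'}-\frac1\Delta\Big)+\mu_i\le z_i-c(z_i)_-+o(1).
$$
The terms with $v_i>\frac12$ are nonpositive, so the sum is at most $-c''N\bar\Delta$. Both cases are impossible. Hence $\Delta/\Delta'\to1$.

**Step 6 (Expansion of $\bar e$).** From now on let $z_i=v_i/\Delta$. Since $|k_i|\le C(\ell+|v_i|)$ and $\ell=O(\Delta)$, the last formula for $t_i$ gives
$$
t_i=z_i+o(1)(1+|z_i|),
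$$
uniformly in $i$. The two arguments of the minimum in (20) differ by $t_i$. If $t_i$ and $z_i$ have different signs, then both are $o(1)$. Hence
$$
s_i\bar e_i=K(z_i)+\Xi_i+o(e^{-|z_i|})+O(e^{-c/\Delta}),\qquad\Xi_i=\mu_i\mathbf 1_{\{v_i>0\}}-(1+o(1))\frac{r(v_i)}\Delta. \tag{22}
$$
By (14), the error terms have $\ell^1$-norm and squared $\ell^2$-norm $o(N\Delta)$, and $\|\Xi\|^2=O(N\Delta)$. The last two coordinates of $\bar e$ are $0$ and $\iota/\Delta$, which are negligible.

By (9) and (P6),
$$
\langle\bar e,p\rangle=O(L\sqrt N),\qquad\langle\bar e,h\rangle=a\|h\|^2+O(L\sqrt N).
$$
Put $\tilde\varepsilon=\theta\varepsilon/\Delta$. Insert (22), use the sums from Step 2, and divide by $N$. Up to errors $o(|a|+|b|+\tilde\varepsilon)+O(\Delta+L/\sqrt N)$, we get
$$
a\,\mathbb E_+H+b=\tilde\varepsilon\,\mathbb E_+W,\qquad a\,\mathbb E_+H^2+b\,\mathbb E_+H-\tilde\varepsilon\,\mathbb E_+[WH]=a\tau^2 .
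$$
This system is nonsingular because $\operatorname{Var}_+H<\tau^2$. Its solution is
$$
(a,b)=\tilde\varepsilon\,\big(-\chi,\ \mathbb E_+W+\chi\mathbb E_+H\big)+o(\tilde\varepsilon)+O(\Delta+L/\sqrt N). \tag{23}
$$
Both error terms are $o(\sqrt\Delta)$.

It remains to evaluate (P5). By (12), up to $O(e^{-c/\Delta})$,
$$
c_i=\mathbb E(t_i+Z)_+\,\mathbb E(t_i+Z)_-=K(t_i)\big(|t_i|+K(t_i)\big).
$$
So (14) gives $\sum_ic_i=N\Delta\beta(\kappa+\int K^2)+o(N\Delta)$. On the other side,
$$
\|\bar E\|^2=\|\bar e\|^2-2a\langle\bar E,h\rangle-a^2\|h\|^2=\|\bar e\|^2-Na^2\tau^2+o(N\Delta).
$$
Expand $\|\bar e\|^2$ using (22). The sum $\sum_iK(z_i)^2$ cancels the term with $\int K^2$, and $\sum_iK(z_i)|\mu_i|=o(N\Delta)$. We arrive at the balance equation
$$
\frac{\|\Xi\|^2}N-a^2\tau^2=\beta\kappa\Delta+\frac2{N\Delta}\sum_iK(z_i)r(v_i)+o(\Delta). \tag{24}
$$
The middle term on the right is $O(\ell)$, by (14) and Lemma 4.4.

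### 4.7 Proofs of the main results

*Proof of Theorems 2.4 and 2.6.* We first show that $\Delta/\mathfrak e\to1$.

Let $D\le3$, so that $\ell=o(\Delta)$. By Step 2 and (23), the left side of (24) equals, up to $o(\Delta)$,
$$
\mathbb E_+(aH+b-\tilde\varepsilon W)^2-a^2\tau^2=\tilde\varepsilon^2\big(\operatorname{Var}_+(W+\chi H)-\chi^2\tau^2\big)+o(\Delta)=\tilde\varepsilon^2V+o(\Delta).
$$
Therefore $\beta\kappa\Delta^3=(1+o(1))\theta^2\varepsilon^2V$, as required.

Let $D\ge4$. By (13) and (23), both $a$ and $b$ are $o(\sqrt\Delta)$. Multiplying (24) by $\Delta^2$ gives
$$
\frac1N\sum_ir(v_i)^2=\beta\kappa\Delta^3+\frac{2\Delta}N\sum_iK(z_i)r(v_i)+o(\Delta^3), \tag{25}
$$
where the middle term on the right is $O(\ell\Delta^2)$.

For $D=4$ this term is negligible. Here $\varepsilon^2=\alpha$ and $\log(1/\mathfrak e)\sim\frac13\log(1/\alpha)$. So (17) gives $3\kappa\Delta^3\sim\theta^2\alpha\log(1/\alpha)$, as required.

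For $D\ge5$, (17) and (25) exclude $\Delta/\ell\to\infty$ along any subsequence, and Step 4 gives $\Delta\ge c\ell$. If $\Delta/\ell\to\lambda$ along a subsequence, then (14), (17) and Lemma 4.4(c) turn (25) into (4). Hence $\Delta/\ell\to\lambda_D$, and $\lambda_D\ell=\mathfrak e$.

Since $h'-h=\Delta(E+ah)$ and $a\to0$, (9) gives $\|g-x\|=(1+o(1))\Delta\sqrt N$. This is the first limit in (3).

For the second limit, write $(h'-h)/\Delta=(E-\bar E)+\bar e$, where $\|\bar e\|_1=O(N\sqrt\Delta)$. All but $o(N)$ indices have $|v_i|\ge\sqrt\Delta$. For these, $|t_i|\to\infty$ and $t_i$ has the sign of $v_i$. Thus (12) gives $\varsigma_i=\sqrt{2/\pi}\,\mathbf 1_{\{v_i>0\}}+o(1)$. The remaining $\varsigma_i$ are bounded. Now (P6) and (18) yield $\|g-x\|_1=(\sqrt{2/\pi}+o(1))N\Delta$. ∎

*Proof of Theorem 2.7.* By (8), (9) and (23),
$$
\frac{\|h\|^2-\|h'\|^2}N=-2a\Delta\frac{\|h\|^2}N+O(\Delta^2)=2\tau^2\theta\chi\varepsilon+o(\varepsilon)+O\Big(\mathfrak e^2+\frac{\mathfrak eL}{\sqrt N}\Big).
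$$
We have $\mathfrak e^2=o(\varepsilon)$ by (13). For $D\le4$ we have $\mathfrak e^{3/2}=O(\varepsilon\sqrt L)$, so $\mathfrak eL/\sqrt N=\mathfrak e^{3/2}L/\sqrt{N\mathfrak e}=o(\varepsilon)$. For $D\ge5$ we have $\varepsilon/\mathfrak e\asymp\mathfrak e^\gamma\ge N^{-\gamma/2}\gg L/\sqrt N$, which gives the same conclusion. ∎

*Proof of Proposition 2.5.* For $z\in\ker A$ we have $-\sum_{i\in\mathcal S}\operatorname{sign}(g_i)z_i=\sum_{i\notin\mathcal S}q_iz_i$. Since $A_{\mathcal S}$ is invertible, $z_{\mathcal S^c}$ is arbitrary. Hence $\varrho=\max_{i\notin\mathcal S}|q_i|$.

Apply the analysis above with any admissible sequence. By Steps 2 and 6, at least $cN\Delta$ indices have $|t_i|\le1$. By (P8) and (12), one of them satisfies $0<1-s_iq_i\le CL^2/N$. This index lies outside $\mathcal S$. ∎

## 5 Discussions

For noisy data in high dimension, the distance to the $\ell^1$-minimizer is governed by a cubic balance at the threshold. This balance separates all depths from one another, although the fixed-instance rates agree for $D\ge3$. We leave three questions open.

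1. *The crossover.* Our law holds until the error is $1/N$ up to logarithms, where only polylogarithmically many coordinates lie near the threshold. We expect the rates of [MS25] to take over there, but we have not proved this.
2. *Other data models.* Proposition 4.2 uses Gaussianity in an essential way, and our bounds on $a$ use $\sigma>0$. It would be interesting to treat other designs, and noiseless problems on which $\ell^1$-recovery fails.
3. *Other architectures.* The exponent $3$ comes from a positive density of coordinates at the threshold. For low-rank problems the relevant density is spectral, which could change both the rates and the critical depth.

## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 2.2

*Existence.* The first equation in (2) determines $\theta$ as a continuous function of $\tau$. With this choice, consider $\tau^2-\sigma^2-\delta^{-1}\mathbb E(\eta(U)-X)^2$, which is nonpositive at $\tau=\sigma$. After division by $\tau^2$, it tends to $1-\delta^{-1}\mathbb E(|Z|-t)_+^2$ as $\tau\to\infty$, where $\mathbb P(|Z|>t)=\delta$. This limit is positive, because $\mathbb E(|Z|-t)_+^2<\mathbb E[|Z|(|Z|-t)_+]=\delta$. So a solution exists.

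*Uniqueness.* Take two solutions $(\tau_j,\theta_j)$, with thresholded variables $\eta_j$. Put $h_j=\eta_j-X$ and write $\tau_jZ=h_j+\theta_jp_j$, where $p_j\in\partial|\cdot|(\eta_j)$. By (2) and Gaussian integration by parts,
$$
\mathbb EZh_j=\delta\tau_j,\qquad\mathbb Eh_j^2+\delta\sigma^2=\delta\tau_j^2,\qquad\theta_j\mathbb Ep_jh_j=\delta\sigma^2 .
$$
We may assume $\mathbb E|\eta_2|\le\mathbb E|\eta_1|$, so that $\mathbb Ep_1(h_2-h_1)\le0$ by convexity. Then
$$
\delta\tau_1\tau_2=\mathbb Eh_1h_2+\theta_1\mathbb Ep_1h_2\le\mathbb Eh_1h_2+\delta\sigma^2\le\delta\tau_1\tau_2 .
$$
The last step is Cauchy–Schwarz for the vectors $(h_j,\sigma\sqrt\delta)\in L^2\oplus\mathbb R$. Equality makes these vectors proportional, and hence equal. Thus $\tau_1=\tau_2$ and $\theta_1=\theta_2$. ∎

### A.2 Proof of Lemma 4.1

*General position.* Almost surely, any $N$ columns of $A$ are linearly independent, and $y$ is not in the span of any $N-1$ of them. Also, almost surely no vector in the row space of $A$ has $N+1$ entries of modulus one. Every $\ell^1$-minimizer is supported in $\{i:|q_i|=1\}$. The first assertions follow.

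*Norms.* With probability tending to one, the singular values of $A$ and $G/\sqrt N$ lie in $[c,C]$, and $\|y\|,\|\zeta\|\le C\sqrt N$. Moreover, by the Kashin–Garnaev–Gluskin theorem [FR13, Chapter 10], with probability tending to one $\|z\|\le C\|z\|_1/\sqrt N$ for all $z\in\ker G$.

Comparing with the minimum $\ell^2$-norm solutions and using (6), we see that $x$, $x^\infty$ and $g$ have $\ell^1$-norm $O(N)$. Apply the last inequality to the kernel vectors (7) and to the analogous vector for $x^\infty$. It shows that their Euclidean norms are $O(\sqrt N)$. The first $d$ entries of $p$ and $q$ then have norm $O(\sqrt N)$. The singular value bounds extend this to all $n$ entries.

*Perturbation.* Choose $z$ with $Az=\iota\zeta/\sqrt N$ and $\|z\|\le C\iota$. On a ball of radius $C\sqrt N$, the function $F$ is $C\sqrt N$-Lipschitz and $N^{-5}$-strongly convex. Since $F(x)\le F(x^\infty+z)$, we have $F(x-z)\le F(x^\infty)+C\sqrt N\iota$. As $A(x-z)=y$, strong convexity gives $\|x-z-x^\infty\|^2\le CN^{11/2}\iota$. Hence $\|x-x^\infty\|\le N^{-5}$.

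*Separation of $p$ and $q$.* Extend the inverse of $f|_{[-N,N]}$ by constants to an $N^5$-Lipschitz function $\phi$ on $\mathbb R$. Suppose that $\operatorname{dist}(p,\mathbb Rq)<N^{-7}$. Since $\|q\|\ge\sqrt N$, there is $t\in N^{-8}\mathbb Z\cap[-C,C]$ with $\|p-tq\|\le2N^{-7}$. Therefore
$$
\big\|y+\iota\zeta/\sqrt N-A\,(\phi(tq_i))_{i\le d}\big\|\le CN^{-2}.
$$
Given $A$, the vector $(q_i)_{i\le d}$ is determined by the signs of $g$, so it has at most $3^d$ possible values. Also, $y+\iota\zeta/\sqrt N$ is conditionally Gaussian with covariance at least $\sigma^2I$. By a union bound, the probability of the last display is at most $CN^83^d(CN^{-2})^N$, which tends to zero. ∎

### A.3 Proof of Lemma 4.4

Monotonicity follows from $0<\mathsf x'<1$. By (5),
$$
\hat\theta\varepsilon w(\mathsf x+\alpha)\le\mathsf k\le\hat\theta\varepsilon w(\mathsf x). \tag{26}
$$
Note also that $\alpha=o(\ell)$.

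(a) We have $r\le\min(\mathsf x,\hat\theta\varepsilon w(\mathsf x))\le\max(\ell,\hat\theta\varepsilon w(\ell))\le C\ell$.

If $r<0$, then $\mathsf k<0$. By (26), this forces $D=2$ and $1-\alpha<\mathsf x<v$, and then $|r|\le\hat\theta\varepsilon\log(1+v)$. If $v>0$ and $r\ge0$, then $\mathsf x\ge v$, so $r=\mathsf k\le\hat\theta\varepsilon w(v)$.

If $v<0$, then $r=\mathsf x$ and $|v|\le\mathsf k\le\hat\theta\varepsilon w(r)$. For $D\ge3$ this gives $r\le C\ell(\ell/|v|)^{1/\gamma}$. For $D=2$ it gives $r\le\varepsilon^{|v|/(\hat\theta\ell)}$. Together with $r\le C\ell$, either bound implies the stated decay.

(b) For bounded $v>0$, part (a) shows that $\mathsf x$ and $\mathsf x+\alpha$ are both $v+O(\ell)$. Inserting this into (26) proves the first claim. For $D=2$ it also proves the second, since $\ell\ll\mathfrak e$. For $D\ge3$ the second claim follows from $\mathsf x+\alpha\le Cv$ on $[\mathfrak e,\frac14]$.

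(c) Put $\tilde r=r(\ell v)/\ell$. Since $\ell^{1+\gamma}=\theta\varepsilon$, (26) becomes
$$
\frac{\hat\theta}\theta\,(\tilde r+v_++\alpha/\ell)^{-\gamma}\le\tilde r+v_-\le\frac{\hat\theta}\theta\,(\tilde r+v_+)^{-\gamma}.
$$
Hence $\tilde r\to r_D(v)$. The convergence is locally uniform because $r$ is 1-Lipschitz. ∎
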